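\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bfz}{\mathbf{0}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\crit}{\mathsf{Crit}}
\DeclareMathOperator{\dist}{dist}

\title{On types of critical points of real polynomial functions\\
via extrema over spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

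\begin{document}
\maketitle

\begin{abstract}
Guo and Ph\d{a}m proved that the global extrema of a real polynomial over a
ball of faithful radius tell whether an isolated critical point at its center
is a local minimizer, a local maximizer or a saddle point. We derive this
theorem from the Lagrange multiplier rule and the intermediate value theorem.
The proof needs no semi-algebraic geometry and only one of the three conditions
that define a faithful radius. We also give short proofs that a faithful radius
exists and that both such a radius and the type can be computed. The algorithms
work in the given coordinates, and the one for the type applies to non-isolated
critical points as well.
\end{abstract}

\section{Introduction}

Let $f\in\RR[X]=\RR[X_1,\ldots,X_n]$ satisfy $f(\bfz)=0$ and
$\nabla f(\bfz)=\bfz$. We want to know the \emph{type} of $\bfz$: whether it is
a local minimizer, a local maximizer, or neither, in which case it is called a
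saddle point. When the Hessian at $\bfz$ is singular, the second derivative
test may give no answer. The question is decidable by quantifier elimination
(see \cite[Section 1]{GKJP}), but one would like a more direct method. Guo and
Ph\d{a}m \cite{GP} found one for isolated real critical points, based on the
tangency variety
\[
\Gamma(f):=\{x\in\RR^n\mid \nabla f(x)=\lambda x
\text{ for some }\lambda\in\RR\}.
\]
Guo, Kim, Jiao and Ph\d{a}m \cite{GKJP} extended it to isolated KKT points, and
noted that it does not apply to non-isolated ones. Ph\d{a}m \cite{Pham}
characterized local minimizers of semi-algebraic functions by the leading
coefficients of the function along the pieces of its tangency variety.

Let $\sfB_r$ and $\sfS_r$ be the closed ball and the sphere of radius $r>0$
about $\bfz$, and put
\begin{equation}\label{eq:extrema}
f_r^{\min}:=\min_{\sfB_r}f,\qquad f_r^{\max}:=\max_{\sfB_r}f,\qquad
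f_r^{-}:=\min_{\sfS_r}f,\qquad f_r^{+}:=\max_{\sfS_r}f.
\end{equation}
The work of Guo and Ph\d{a}m has two parts.
\begin{enumerate}[(1)]
\item Their main theorem \cite[Theorem 3.7]{GP} says that the signs of
$f_R^{\min}$ and $f_R^{\max}$ give the type of $\bfz$ whenever $R$ is a
\emph{faithful radius} (Definition \ref{def:faithful}). They show that these
extrema are attained on $\Gamma(f)$, join the extremal points to $\bfz$ by
paths in $\Gamma(f)\cap\sfB_R$, and follow the sign of $f$ along the paths.
For this, $\Gamma(f)\cap\sfB_R$ is required to be connected, and the paths
come from the theorem that connected semi-algebraic sets are path connected.
\item They prove that a faithful radius exists, using the curve selection
lemma, and they compute such a radius and the type
\cite[Theorems 3.8, 4.17 and 5.5]{GP}. The computation rests on Thom's
transversality theorem, which makes $\Gamma(f)$ a curve away from the critical
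points after a generic change of coordinates. The curve is then studied through
an equidimensional decomposition, radicals and Jacobian minors.
\end{enumerate}

Our idea is to follow the extreme \emph{values} $f_r^\pm$ as $r$ varies, rather
than to follow points along $\Gamma(f)$. An extremal point on $\sfS_r$ may jump
from one branch of $\Gamma(f)$ to another, but the extreme value is continuous
in $r$, and it cannot vanish within a faithful radius. This proves the main
theorem in a few lines and under a weaker hypothesis (Theorem \ref{th:main}).
The second part also becomes simpler when one looks at values. Whatever the
dimension of $\Gamma(f)$, the pairs $(\|x\|^2,f(x))$ with $x\in\Gamma(f)$ lie
on a plane algebraic curve, which one elimination produces. Curves of this kind
give a faithful radius (Algorithm \ref{al:radius}) and a radius at which to
test the type, even if $\bfz$ is not isolated (Algorithm \ref{al:type}). These
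algorithms replace those of \cite{GP}. We do not reprove the genericity results
of that paper, which we do not need, and we make no claim about running time.

Several ingredients come from earlier work. Faithful radii are due to
\cite{GP}, where the values $f_R^\pm$ at one fixed radius also appear. The
function $r\mapsto f_r^-$, and the fact that its values are attained on
$\Gamma(f)$, are used in \cite[Section 3]{Pham} for sufficiently small $r$,
together with Hardt's triviality theorem. Lemma \ref{lem:curve} is a case of the
algebraic Sard theorem, and its curve is an analogue of the Cerf diagram of
singularity theory; Nguyen Hong Duc and Vu Trung Hieu \cite{DH} use polynomials
of tangency values to decide boundedness from below. Lemma \ref{lem:connected}
adapts the technique of reaching a real zero set by limits of critical points on
nearby level sets, as in Rouillier, Roy and Safey El Din \cite{RRS}. The generic
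positive weight in Proposition \ref{prop:system} is a variant of the routing
functions of \cite{CHHS,HRSS}.

Section \ref{sec:pre} collects the standard facts that we use. The main theorem
is proved in Section \ref{sec:main}, which does not depend on what follows it.
Sections \ref{sec:radius} and \ref{sec:type} treat the computation of a faithful
radius and of the type, and Section \ref{sec:end} concludes.

\section{Notation and standard facts}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm, $x\cdot y$ for the inner product,
and $\bfV_\RR(\cdot)$, $\bfV_\CC(\cdot)$ for the real and complex zero sets of a
polynomial or an ideal. The set of real critical points of $f$ is $\crit(f)$.
For any $C^1$ function $g$, the set $\Gamma(g)$ is defined in the same way as
$\Gamma(f)$. The \emph{Lagrange multiplier rule} says that every local minimizer
or maximizer of $g|_{\sfS_r}$ lies in $\Gamma(g)$.

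The next three textbook theorems are used only in Sections \ref{sec:radius} and
\ref{sec:type}, once each.

\begin{theorem}[{Extension of derivations \cite[Ch.~VIII, \S5]{Lang}}]
\label{th:der}
Let $L$ be a finitely generated field extension of $\RR$, and let $t,y\in L$ be
algebraically independent over $\RR$. Then $L$ has an $\RR$-linear derivation
$D$ with $Dt=0$ and $Dy=1$.
\end{theorem}

\begin{theorem}[{Sard \cite{Sard}}]\label{th:sard}
The critical values of a $C^\infty$ real function on a $C^\infty$ submanifold of
$\RR^n$ form a set of measure zero.
\end{theorem}

\begin{theorem}[{Dimension of fibers \cite[Ch.~I, \S6.3]{Sha}}]\label{th:fiber}
Let $W$ be a complex affine variety of dimension at most $n$, and let
$\Phi\colon W\to\CC^n$ be a polynomial map. Then $\Phi^{-1}(a)$ is finite
(possibly empty) for all $a$ outside the zero set of some nonzero polynomial.
\end{theorem}

In the algorithms we assume exact arithmetic with the coefficients of $f$, which
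may for instance be rational. We call two standard procedures:
\begin{itemize}
\item[-] Gr\"obner bases, to eliminate variables and to test whether a system
has finitely many complex solutions \cite{CLO};
\item[-] isolation of the real solutions of such a system \cite{Rouillier}.
\end{itemize}

\section{Faithful radius and extrema over spheres}\label{sec:main}

\begin{define}[{\cite[Definitions 3.5 and 3.6]{GP}}]\label{def:faithful}
A number $R>0$ is a \emph{faithful radius} of $\bfz$ if
\begin{itemize}
\item[(F0)] $\crit(f)\cap\sfB_R=\{\bfz\}$;
\item[(F1)] $\Gamma(f)\cap\sfB_R$ is connected;
\item[(F2)] $\Gamma(f)\cap\bfV_\RR(f)\cap\sfB_R=\{\bfz\}$.
\end{itemize}
\end{define}

For faithful $R$, the first equivalence in each line below is the main theorem
of \cite{GP}.

\begin{theorem}\label{th:main}
Let $R$ be a faithful radius or, more generally, any positive number satisfying
{\upshape(F2)}. Then
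\begin{enumerate}[\upshape(1)]
\item $\bfz$ is a local minimizer $\iff$ $f_R^{\min}=0<f_R^{\max}$
$\iff$ $f_R^->0$;
\item $\bfz$ is a local maximizer $\iff$ $f_R^{\min}<0=f_R^{\max}$
$\iff$ $f_R^+<0$;
\item $\bfz$ is a saddle point $\iff$ $f_R^{\min}<0<f_R^{\max}$
$\iff$ $f_R^-<0<f_R^+$.
\end{enumerate}
\end{theorem}

\begin{proof}
The functions $f_r^-=\min_{u\in\sfS_1}f(ru)$ and $f_r^+=\max_{u\in\sfS_1}f(ru)$
are continuous in $r$, since $f$ is uniformly continuous on balls. By the
Lagrange multiplier rule, both are values of $f$ on $\Gamma(f)\cap\sfS_r$. So by
(F2) neither vanishes on $(0,R]$, and each has constant sign there. As
$f_r^-\le f_r^+$, only three cases can occur:
\begin{enumerate}[(1)]
\item $f>0$ on $\sfB_R\setminus\{\bfz\}$;
\item $f<0$ on $\sfB_R\setminus\{\bfz\}$;
\item $f$ takes both signs on every sphere $\sfS_r$ with $0<r\le R$.
\end{enumerate}
In each case, the assertions in the line of the theorem with the same number are
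all true, and those in the other two lines are all false.
\end{proof}

\begin{remark}
The proof applies unchanged to any $C^1$ function $f$. The criterion in terms of
$f_R^\pm$ is proved in \cite[Theorem 5.2]{GP} by a separate argument, under a
further condition which makes $\Gamma(f)$ a curve transverse to the spheres.
\end{remark}

\begin{example}
Condition (F2) is strictly weaker than faithfulness. Take
$f=X_1^2+(1-X_1)X_2^4$, the running example of \cite{GP}. A real zero
$x\ne\bfz$ of $f$ has $x_1>1$ and $x_2^2=x_1/\sqrt{x_1-1}\ge2$, so $\|x\|^2>3$.
Thus $R=\sqrt3$ satisfies (F2). It is not faithful, because $\sfB_R$ contains
the critical point $(1,2^{1/4})$.
\end{example}

\section{Existence and computation of a faithful radius}\label{sec:radius}

Although Theorem \ref{th:main} needs only (F2), we now compute a radius that
satisfies all three conditions of Definition \ref{def:faithful}.

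\subsection{Curve of tangency values}

For $g\in\RR[X]$, take new variables $\Lambda,T,Y$ and set
\[
J(g):=\Big\langle \frac{\partial g}{\partial X_1}-\Lambda X_1,\ \ldots,\
\frac{\partial g}{\partial X_n}-\Lambda X_n,\ T-\|X\|^2,\ Y-g\Big\rangle
\subseteq\RR[X,\Lambda,T,Y].
\]

\begin{lemma}\label{lem:curve}
The elimination ideal $J(g)\cap\RR[T,Y]$ is nonzero.
\end{lemma}

\begin{proof}
Otherwise $J(g)$ misses the multiplicative set $\RR[T,Y]\setminus\{0\}$, and so
does some prime ideal $\mathfrak p\supseteq J(g)$. Let $x_i,\lambda,t,y$ be the
images of the variables in the fraction field of
$\RR[X,\Lambda,T,Y]/\mathfrak p$. Then $t$ and $y$ are algebraically independent
over $\RR$, and the derivation of Theorem \ref{th:der} gives the contradiction
\[
1=Dy=\sum_{i=1}^n\frac{\partial g}{\partial X_i}(x)\,Dx_i
=\lambda\sum_{i=1}^n x_i\,Dx_i=\frac{\lambda}{2}\,Dt=0.\qedhere
\]
\end{proof}

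Elimination therefore yields a nonzero $P_g\in\RR[T,Y]$ such that
\begin{equation}\label{eq:P}
P_g(\|x\|^2,g(x))=0\quad\text{for all }x\in\Gamma(g).
\end{equation}
Fix any nonzero polynomial with this property, and write $P_g=Y^kQ_g$ with $Q_g$
not divisible by $Y$. Put
\begin{equation}\label{eq:rho}
\rho(g):=\min\{r>0\mid Q_g(r^2,0)=0\},
\end{equation}
where $\min\emptyset=+\infty$. Since $Q_g(T,0)$ is a nonzero polynomial, the set
in \eqref{eq:rho} is finite and $\rho(g)>0$. We use $\rho(g)$ only through the
following property.

\begin{cor}\label{cor:limit}
If $x^{(j)}\in\Gamma(g)$ is a sequence with $0\ne g(x^{(j)})\to0$ and
$\|x^{(j)}\|\to s>0$, then $s\ge\rho(g)$.
\end{cor}

\begin{proof}
By \eqref{eq:P}, $Q_g(\|x^{(j)}\|^2,g(x^{(j)}))=0$ for all $j$. In the limit,
$Q_g(s^2,0)=0$.
\end{proof}

\subsection{A sufficient criterion for faithful radius}

\begin{lemma}\label{lem:connected}
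Let $g\in\RR[X]$ be nonnegative on $\RR^n$ with $g(\bfz)=0$, and let
$0<R<\rho(g)$. Then $\bfV_\RR(g)\cap\sfB_R$ is connected.
\end{lemma}

\begin{proof}
Suppose that it is the disjoint union of nonempty compact sets $C$ and $C'$,
with $\bfz\in C'$. Let $u$ be a point of $C$ of least norm $s\in(0,R]$. Put
\[
\varepsilon:=\tfrac12\dist(C,C')\in(0,s/2],\qquad
N:=\{x\in\sfB_R\mid\dist(x,C)\le\varepsilon\}.
\]
Then $N$ is compact and $N\cap\bfV_\RR(g)=C$. Choose $r_j\in(s-\varepsilon,s)$
tending to $s$. The set $N\cap\sfS_{r_j}$ contains $r_ju/s$ and misses $C$, so a
minimizer $x^{(j)}$ of $g$ on this set satisfies
\[
0<g(x^{(j)})\le g(r_ju/s)\longrightarrow g(u)=0.
\]
Every accumulation point of $(x^{(j)})$ thus lies in $C$, and
$\dist(x^{(j)},C)<\varepsilon$ for large $j$. For these $j$, the point $x^{(j)}$
is a local minimizer of $g$ on $\sfS_{r_j}$, so it lies in $\Gamma(g)$.
Corollary \ref{cor:limit} gives $s\ge\rho(g)>R$, a contradiction.
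\end{proof}

We apply the lemma to the three polynomials
\begin{equation}\label{eq:g}
g_0:=\|\nabla f\|^2,\qquad
g_1:=\|X\|^2\|\nabla f\|^2-(X\cdot\nabla f)^2,\qquad
g_2:=g_1+f^2.
\end{equation}

\begin{theorem}\label{th:faithful}
If $\bfz$ is an isolated real critical point of $f$, then every $R$ with
$0<R<\min_i\rho(g_i)$ is a faithful radius.
\end{theorem}

\begin{proof}
By the Cauchy--Schwarz inequality and its equality case, $g_0,g_1,g_2$ are
nonnegative, with real zero sets $\crit(f)$, $\Gamma(f)$ and
$\Gamma(f)\cap\bfV_\RR(f)$. Each of these contains $\bfz$, and by Lemma
\ref{lem:connected} each meets $\sfB_R$ in a connected set. This gives (F1). It
also gives (F0), since a connected set with an isolated point has no other
point.

For (F2), let $K:=\Gamma(f)\cap\bfV_\RR(f)\cap\sfB_R$. At a point $x\ne\bfz$ of
$K$ we have $\nabla f(x)=\lambda x\ne\bfz$ by (F0). Hence $x$ lies on the smooth
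hypersurface $H:=\bfV_\RR(f)\setminus\crit(f)$ and is a critical point of
$\|\cdot\|^2$ on $H$. By Theorem \ref{th:sard}, the set
$\{\|x\|^2\mid x\in K\}$ has measure zero. As $K$ is connected, this set is an
interval containing $0$. So it is $\{0\}$, and $K=\{\bfz\}$.
\end{proof}

Conversely, (F0) forces $\bfz$ to be isolated in $\crit(f)$. We have thus
recovered \cite[Theorem 3.8]{GP}.

\begin{cor}
A faithful radius of $\bfz$ exists exactly when $\bfz$ is isolated in
$\crit(f)$.
\end{cor}

The resulting algorithm, unlike \cite[Algorithm 4.16]{GP}, does not take a
radius satisfying (F0) as part of its input.

\begin{framed}
\begin{algorithm}\label{al:radius}
\textsf{FaithfulRadius}$(f)$\\
Input: $f\in\RR[X]$ such that $f(\bfz)=0$ and $\bfz$ is an isolated point of
$\crit(f)$.\\
Output: a faithful radius of $\bfz$.
\begin{enumerate}[1.]
\item For each $g_i$ in \eqref{eq:g}, compute a nonzero element of
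$J(g_i)\cap\RR[T,Y]$, and remove its factors $Y$ to obtain $Q_{g_i}$.
\item Return a rational $R>0$ such that no $Q_{g_i}(T,0)$ has a root in
$(0,R^2]$.
\end{enumerate}
\end{algorithm}
\end{framed}

\begin{theorem}
Algorithm \ref{al:radius} terminates and returns a faithful radius.
\end{theorem}

\begin{proof}
Step 1 is possible by Lemma \ref{lem:curve}, and Step 2 by real root isolation.
The output satisfies $R<\min_i\rho(g_i)$, so Theorem \ref{th:faithful} applies.
\end{proof}

\section{Certificates of types on a single sphere}\label{sec:type}

By Theorem \ref{th:main}, the type of $\bfz$ is known once we know which signs
$f$ takes on a sphere of faithful radius. In fact one elimination, applied to
$f$ itself, already gives a suitable sphere. In this section $\bfz$ need not be
isolated in $\crit(f)$.

\begin{theorem}\label{th:sphere}
Let $0<R<\rho(f)$. Then $\bfz$ is a local minimizer if and only if $f_R^-\ge0$,
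and a local maximizer if and only if $f_R^+\le0$.
\end{theorem}

\begin{proof}
As in the proof of Theorem \ref{th:main}, $f_r^-$ is continuous in $r$ and is
attained on $\Gamma(f)\cap\sfS_r$. Its set of zeros is therefore closed in the
interval $(0,\rho(f))$. This set is also open. Otherwise some zero $s$ would be
a limit of radii $r_j$ with $f_{r_j}^-\ne0$, and minimizers of $f$ on the
spheres $\sfS_{r_j}$ would contradict Corollary \ref{cor:limit}. So on
$(0,\rho(f))$ the function $f_r^-$ is everywhere positive, everywhere zero or
everywhere negative. In particular, $f_R^-\ge0$ if and only if $f_r^-\ge0$ for
all small $r$, which means that $\bfz$ is a local minimizer. For maximizers,
argue in the same way with $f_r^+$.
\end{proof}

It remains to find the signs of $f$ on $\sfS_R$ from a system with finitely many
solutions. For $a\in\RR^n$, consider the equations
\begin{equation}\label{eq:system}
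x_1^2+\cdots+x_n^2=R^2,\qquad zf(x)=1,\qquad \lambda x-z\nabla f(x)=a
\end{equation}
in the unknowns $(x,\lambda,z)\in\CC^{n+2}$.

\begin{prop}\label{prop:system}
Let $R>0$.
\begin{enumerate}[\upshape(i)]
\item For all $a$ outside the zero set of some nonzero polynomial, the system
\eqref{eq:system} has finitely many complex solutions.
\item For every $a\in\RR^n$, the polynomial $f$ takes a positive (resp.\
negative) value on $\sfS_R$ if and only if \eqref{eq:system} has a real solution
with $z>0$ (resp.\ $z<0$).
\end{enumerate}
\end{prop}

\begin{proof}
(i) The first two equations define a variety $W\subseteq\CC^{n+2}$. Forgetting
$z$ identifies $W$ with a Zariski open subset of a hypersurface in $\CC^{n+1}$,
so $\dim W\le n$. Apply Theorem \ref{th:fiber} to the map
$(x,\lambda,z)\mapsto\lambda x-z\nabla f(x)$.

(ii) A real solution has $x\in\sfS_R$ and $f(x)=1/z$. Conversely, suppose that
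$f$ is positive (resp.\ negative) somewhere on $\sfS_R$. Then it is so at a
point $x$ that maximizes (resp.\ minimizes) $e^{a\cdot x}f(x)$ over $\sfS_R$. By
the Lagrange multiplier rule, $\nabla f(x)+f(x)a$ is a real multiple of $x$.
Multiplying by $z:=1/f(x)$ gives \eqref{eq:system}.
\end{proof}

\begin{framed}
\begin{algorithm}\label{al:type}
\textsf{Type}$(f)$\\
Input: a nonzero $f\in\RR[X]$ with $f(\bfz)=0$ and $\nabla f(\bfz)=\bfz$.\\
Output: the type of $\bfz$.
\begin{enumerate}[1.]
\item Compute $Q_f$ by elimination, and choose a rational $R>0$ such that
$Q_f(T,0)$ has no root in $(0,R^2]$.
\item Run through $a\in\ZZ^n$ until \eqref{eq:system} has finitely many complex
solutions.
\item Isolate the real solutions, and find the sign of $z$ at each.
\item Return ``saddle point'' if both signs occur, ``local minimizer'' if $z$ is
never negative, and ``local maximizer'' if $z$ is never positive.
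\end{enumerate}
\end{algorithm}
\end{framed}

\begin{theorem}
Algorithm \ref{al:type} terminates and returns the type of $\bfz$.
\end{theorem}

\begin{proof}
Step 1 is possible by Lemma \ref{lem:curve}, and it gives $R<\rho(f)$. Step 2
stops by Proposition \ref{prop:system}(i), because no nonzero polynomial
vanishes on all of $\ZZ^n$. Since $z\ne0$ at every solution, refining the
isolating intervals settles the signs in Step 3. Step 4 is correct by
Proposition \ref{prop:system}(ii) and Theorem \ref{th:sphere}. Its last two
cases cannot occur together, for then $f$ would vanish near $\bfz$ and would be
the zero polynomial.
\end{proof}

\begin{example}
Let $f=X_1^2(1-X_2)$. Its critical points fill the line $x_1=0$, so $\bfz$ has
no faithful radius. The variety $\Gamma(f)$ is the union of this line, on which
$f=0$, and the conic $x_1^2=2x_2(x_2-1)$, on which $\|x\|^2=3x_2^2-2x_2$ and
$f=-2x_2(x_2-1)^2$. Substitution shows that \eqref{eq:P} holds with
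\[
P_f=Y\big(27Y^2+(4-36T)Y-4T(T-1)^2\big).
\]
Thus $Q_f(T,0)=-4T(T-1)^2$ and $\rho(f)=1$. For $R=1/2$ and $a=\bfz$, the system
\eqref{eq:system} has four complex solutions, with $x_2=(2\pm\sqrt7)/6$. The two
real ones have $x_2<0$ and hence $z>0$, so $\bfz$ is a local minimizer. The
bound $\rho(f)=1$ is sharp here, as $f$ takes negative values on every sphere of
radius greater than $1$.
\end{example}

\section{Conclusions}\label{sec:end}

The theorem of Guo and Ph\d{a}m holds because the minimum and the maximum of $f$
over a sphere depend continuously on the radius, and can vanish only if the
sphere meets $\Gamma(f)\cap\bfV_\RR(f)$. Neither the connectedness nor the
dimension of the tangency variety plays a role. For polynomials, the plane curve
of tangency values makes this argument effective. Three eliminations give a
faithful radius of an isolated critical point. One elimination, followed by real
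root isolation for a system with finitely many solutions, gives the type of any
critical point.

\begin{thebibliography}{99}

\bibitem{CLO}
D.~Cox, J.~Little, D.~O'Shea, \emph{Ideals, Varieties, and Algorithms}, 3rd ed.,
Springer, 2007.

\bibitem{CHHS}
J.~Cummings, J.~D.~Hauenstein, H.~Hong, C.~D.~Smyth, Smooth connectivity in real
algebraic varieties, arXiv:2405.18578.

\bibitem{GKJP}
F.~Guo, D.~S.~Kim, L.~Jiao, T.-S.~Ph\d{a}m, On types of KKT points in polynomial
optimization, arXiv:2004.12315.

\bibitem{GP}
F.~Guo, T.-S.~Ph\d{a}m, On types of degenerate critical points of real
polynomial functions, \emph{J. Symbolic Comput.} 99 (2020), 108--126.
Statement numbers refer to arXiv:1708.04075.

\bibitem{HRSS}
H.~Hong, J.~Rohal, M.~Safey El Din, \'E.~Schost, Connectivity in semi-algebraic
sets I, arXiv:2011.02162.

\bibitem{Lang}
S.~Lang, \emph{Algebra}, revised 3rd ed., Springer, 2002.

\bibitem{DH}
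Nguyen Hong Duc, Vu Trung Hieu, Deciding lower-boundedness of polynomials,
arXiv:2511.22807.

\bibitem{Pham}
T.-S.~Ph\d{a}m, Local minimizers of semi-algebraic functions from the viewpoint
of tangencies, \emph{SIAM J. Optim.} 30 (2020), 1777--1794.

\bibitem{Rouillier}
F.~Rouillier, Solving zero-dimensional systems through the rational univariate
representation, \emph{Appl. Algebra Engrg. Comm. Comput.} 9 (1999), 433--461.

\bibitem{RRS}
F.~Rouillier, M.-F.~Roy, M.~Safey El Din, Finding at least one point in each
connected component of a real algebraic set defined by a single equation,
\emph{J. Complexity} 16 (2000), 716--750.

\bibitem{Sard}
A.~Sard, The measure of the critical values of differentiable maps,
\emph{Bull. Amer. Math. Soc.} 48 (1942), 883--890.

\bibitem{Sha}
I.~R.~Shafarevich, \emph{Basic Algebraic Geometry 1}, 2nd ed., Springer, 1994.

\end{thebibliography}

\end{document}
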